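# The Parallel Time of Approximate K-Commodity Flow: K/ε Is Attainable and Conditionally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoriadis and Khachiyan solve convex programs with $K$ blocks to relative accuracy $\varepsilon$ in about $K/\varepsilon^2$ coordination steps. We study directed concurrent flow with prescribed supplies and demands, given in unary. We show that $\varepsilon$-approximate $K$-commodity transportation problems of quasi-polynomial size can evaluate every Boolean circuit of depth $K/\varepsilon$, up to logarithmic factors. Consequently, unless $\mathrm{EXP}\subseteq\mathrm{DSPACE}(n^{O(\log n)})$, no deterministic algorithm with polynomially many processors solves inputs of length $N$ in time $(K/\varepsilon)^{1-\delta}\log^{O(1)}N$ for any $\delta>0$. This holds even if $\varepsilon$ is fixed or $K=2$. It extends to randomized algorithms under a corresponding assumption on circuit depth. A randomized scheme attains time $(K/\varepsilon)\log^{O(1)}N$.

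## 1. Introduction.

Decomposition methods solve the blocks of a structured program simultaneously, but perform their coordination steps one after another. The number of these steps is known to be large for methods that see the blocks only through an optimization oracle. An algorithm that reads the whole input need not respect such a bound. In this paper we show, under a coarse complexity assumption, that general parallel algorithms cannot substantially improve on a linear dependence on the number of blocks, even when each block is a transportation problem.

**1.1. The problem.** We are given a directed network with $M\ge2$ arcs of uniform capacity, and $K$ commodities. Each commodity $k$ has integer supplies and demands at the vertices. Let $B^k\neq\emptyset$ be the set of nonnegative flows $x^k$ that meet them exactly. The *concurrent flow problem* is

$$\lambda^*=\min\Big\{\lambda(x)=\max_{m}\sum_{k=1}^K x^k_m\ \Big|\ x^k\in B^k,\ k=1,\dots,K\Big\}.\tag{1.1}$$

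A feasible $x$ is *$\varepsilon$-approximate* if $\lambda(x)\le(1+\varepsilon)\lambda^*$. We assume that $1/\varepsilon$ is a positive integer. The input length is denoted by $N$, with the supplies, the demands, $K$ and $1/\varepsilon$ written in unary.

In a *transportation instance* the network is bipartite, and every arc leads from the supply side to the demand side. Our main lower bound concerns the following problem, which is solved by any $\varepsilon$-approximation algorithm.

$(\mathcal G)$: Given a transportation instance and $\varepsilon$, distinguish $\lambda^*\le2$ from $\lambda^*>2(1+\varepsilon)$.

A *parallel algorithm* is a family of Boolean circuits of fan-in two, one for each $(N,K,\varepsilon)$. Its *time* is the depth. It is *uniform* if the circuits can be generated in space $\log^{O(1)}N$. Up to polylogarithmic factors in time, polynomial size corresponds to a PRAM with polynomially many processors. *Quasi-polynomial* means $2^{\log^{O(1)}N}$, and $\log$ is to base two.

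**1.2. Decomposition and parallel time.** Grigoriadis and Khachiyan [13] solve block-angular programs with nonnegative convex coupling functions in

$$O\big(K\ln M\,(\varepsilon^{-2}+\ln K)\big)\tag{1.2}$$

coordination steps. For (1.1), their block problems are minimum-cost flows, which have randomized polylogarithmic-time algorithms [19, 24]. They also observe that their method places fixed-accuracy matrix games, where $K=1$, in NC. Their parallel time for concurrent flows retains the factor $K$.

Lower bounds for price-directed methods were proved by Grigoriadis and Khachiyan [14], Klein and Young [20], and Blankenburg [4]. Outside those models the factor $K$ has been removed in several cases:

- explicit packing and covering programs, by Luby and Nisan [22] and Young [26];
- flows along short paths, by Awerbuch, Khandekar and Rao [3];
- undirected networks, by Haeupler, Jiang, Long, Saranurak and Wang [15], whose starting question is whether depth linear in $K$ is inherent.

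On the side of hardness, exact maximum flow with binary capacities is P-complete [11]. Two-commodity flows [17, 9] and three-way transportation problems [8] can express arbitrary linear programs. In the usual linear program for a circuit, however, an error can double at each level, so this route requires accuracy exponentially small in the depth. The closest work in method is that of Kalai, Raz and Regev [18]. They use no-signaling proofs to obtain conditional space lower bounds for approximate linear programming over a fixed polytope. These results give no polynomial lower bound in $K$ or $1/\varepsilon$ for (1.1).

**1.3. Results.** We shall reduce the evaluation of a circuit with $n$ gates and depth $D$ to $(\mathcal G)$, for any $K\ge2$ and $\varepsilon$ such that

$$K/\varepsilon\ \ge\ 2^{10}D\lceil\log n\rceil^2 .\tag{1.3}$$

The instance has length $(K/\varepsilon)^{O(\log n)}$, and the reduction is unconditional (Theorem 1).

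The size of the circuit enters (1.3) only logarithmically. We can therefore apply the reduction again, to the circuit of a flow algorithm. Suppose that a uniform deterministic algorithm of polynomial size solves $(\mathcal G)$ in time

$$(K/\varepsilon)^{1-\delta}\log^{O(1)}N,\qquad\delta>0.\tag{1.4}$$

Repeating the reduction then gives $\mathrm{EXP}\subseteq\mathrm{DSPACE}(n^{O(\log n)})$. A randomized algorithm with the same bounds would give circuits of depth $n^{o(1)}$ for every problem in P (Theorem 2). Both conclusions hold even if $\varepsilon$ is fixed, or if $K=2$. Barring these collapses, the exponent of $K$ in (1.2) cannot be lowered by any parallel algorithm of polynomial size.

These instances give each commodity many sources and sinks. For commodities with one source and one sink, we obtain the same collapses from time $K^{1/8-\delta}\log^{O(1)}N$ at fixed accuracy (Theorem 3).

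Finally, (1.1) can be solved to accuracy $\varepsilon$ in time $(K/\varepsilon)\log^{O(1)}N$, by a randomized algorithm of polynomial size or a deterministic one of quasi-polynomial size (Theorem 4). The rate $1/\varepsilon$ is not new. Our scheme uses a price-weighted quadratic regularizer as in Sherman [25], and Chen, Graur and Sidford [6] obtain sequential time $M^{1+o(1)}K/\varepsilon$. We include a short proof because we need polylogarithmic overhead.

The paper proceeds as follows. Section 2 expresses a circuit by sums along lines of a finite vector space, and Section 3 turns these sums into path choices. Section 4 builds the transportation instance. Sections 5 and 6 prove the lower bounds, and Section 7 the upper bound. Section 8 discusses their scope.

## 2. Evaluating a circuit by sums along lines.

A circuit is of *type* $(\ell,D)$ if it has at most $2^\ell$ gates and depth at most $D$, where $\ell\ge2$ and $1\le D\le2^\ell$. Gates compute arbitrary functions of two bits. Until Section 5, all inputs are constants, regarded as gates of depth one.

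Let $F$ be the field with $q=2^\kappa$ elements, and let $W=F^{4\ell}$. A *line in direction $i$* is a set of $q$ points of $W$ that differ only in coordinate $i$. We write $w[i\leftarrow a]$ for $w$ with that coordinate replaced by $a$.

The next Lemma uses the summation technique of Lund, Fortnow, Karloff and Nisan [23], applied level by level as in Goldwasser, Kalai and Rothblum [12].

**Lemma 1.** Let a circuit of type $(\ell,D)$ have value $\omega\in\{0,1\}$, and put $L=2\ell D$. There are directions $i_t$ and maps $\psi_t:W\times F^2\to F^2$, $t=1,\dots,L$, computable from the circuit in space $O(\ell\kappa)$, with the following property. Define $S_0\equiv(0,0)$ and

$$R_t(w)=\psi_t(w,S_{t-1}(w)),\qquad S_t(w)=R_t(w[i_t\leftarrow0])+R_t(w[i_t\leftarrow1]).\tag{2.1}$$

Then both components of each $R_t$ are polynomials of degree at most two in each coordinate of $w$, and $S_L\equiv(\omega,\omega)$.

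**Proof.** Add constant gates so that the gates are indexed by $c\in\{0,1\}^\ell$. Let $\alpha(c),\beta(c)$ be the arguments of gate $c$, chosen arbitrarily for a constant gate. Let $\gamma_c(s_1,s_2)$ be the multilinear polynomial over $F$ that represents its function. Put $V_0\equiv0$ and

$$V_j(c)=\gamma_c\big(V_{j-1}(\alpha(c)),V_{j-1}(\beta(c))\big),\qquad j=1,\dots,D.$$

At the last stage $j=D$, use the data $\alpha,\beta,\gamma$ of the output gate for every $c$. For $j<D$, induction shows that $V_j(c)$ is the value of $c$ whenever $c$ has depth at most $j$. Hence $V_D\equiv\omega$.

Let $\chi_c$ be the multilinear polynomial on $F^\ell$ that equals one at $c$ and zero elsewhere on $\{0,1\}^\ell$. Put $\tilde V_j=\sum_cV_j(c)\chi_c$. With the data of stage $j$, define

$$\Gamma_j(z,u,v,s)=\sum_c\chi_c(z)\,\chi_{\alpha(c)}(u)\,\chi_{\beta(c)}(v)\,\gamma_c(s).$$

Then

$$\tilde V_j(z)=\sum_{u,v\in\{0,1\}^\ell}\Gamma_j\big(z,u,v,(\tilde V_{j-1}(u),\tilde V_{j-1}(v))\big).\tag{2.2}$$

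Write $w=(w^1,w^2,w^3,w^4)$ with each part in $F^\ell$. An odd stage $j$ starts with $S=(\tilde V_{j-1}(w^1),\tilde V_{j-1}(w^2))$. It has $2\ell$ steps, whose directions are the coordinates of $w^1$ and $w^2$. Its first step uses

$$\psi_t(w,s)=\big(\Gamma_j(w^3,w^1,w^2,s),\ \Gamma_j(w^4,w^1,w^2,s)\big),$$

and its other steps use $\psi_t(w,s)=s$.

The first $R_t$ of the stage has degree at most two in each coordinate, and summation does not raise degrees. By (2.2), the stage ends with $S=(\tilde V_j(w^3),\tilde V_j(w^4))$. Even stages exchange the roles of $(w^1,w^2)$ and $(w^3,w^4)$. Since $\sum_c\chi_c\equiv1$, we have $\tilde V_D\equiv\omega$. Evaluating $\Gamma_j$ term by term takes space $O(\ell\kappa)$. ∎

## 3. Labelled decision graphs.

We associate with each $w\in W$ an acyclic graph $G_w$, whose paths are guesses of the sequence $S_1(w),\dots,S_L(w)$. Put $b=2\kappa$, and identify $F^2$ with the strings of $b$ bits.

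The graph has a *state vertex* $(t,s)$ for each $0\le t\le L$ and $s\in F^2$. Its source is $(0,(0,0))$ and its sink is $(L,(1,1))$. For each $t\ge1$ and $u\in F^2$ it contains a complete binary tree $T_{t,u}$ of depth $b$, directed away from the root. The leaf reached by the string $s$ is identified with $(t,s)$. An arc leads from $(t-1,s)$ to the root of $T_{t,\psi_t(w,s)}$.

A *label* is a quadruple $\theta=(t,I,\varphi,h)$, where $1\le t\le L$, $I$ is a line in direction $i_t$, $\varphi$ is a pair of univariate polynomials over $F$ of degree at most two, and $1\le h\le b$.

This label is placed once in $G_w$ for every $w\in I$, as follows. Start at the root of $T_{t,u}$ with $u=\varphi(w_{i_t})$. Follow the first $h-1$ bits of $\varphi(0)+\varphi(1)$. Put $\theta$ on the branch *opposite* to the $h$-th bit.

A branch may receive several labels. We replace it by a path whose arcs are alternately unlabelled and labelled, with one arc per label and an unlabelled arc at each end. The labelled arcs of $G_w$ are then vertex-disjoint, and the tail of a labelled arc has no other outgoing arc.

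The *correct path* of $G_w$ is the unique path through the vertices $(t,S_t(w))$, $t=0,\dots,L$. It ends at the sink if and only if $\omega=1$. A label $(t,I,\varphi,h)$ is *true* if $\varphi$ is the restriction of $R_t$ to $I$. By Lemma 1, the number of true labels is

$$Lb\,|W|/q.\tag{3.1}$$

The graphs can be built without knowing which paths are correct or which labels are true.

**Lemma 2.**

(a) Every label lies on the correct paths of at most two graphs $G_w$.

(b) If $\omega=0$, every source-sink path of every $G_w$ contains a true label.

**Proof.** Fix $t$ and $I$, and let $\varphi^*$ be the restriction of $R_t$ to $I$. By (2.1), for every $w\in I$ the correct path enters the tree with index $u=\varphi^*(w_{i_t})$ and follows the bits of $\varphi^*(0)+\varphi^*(1)$.

Suppose that this path contains $(t,I,\varphi,h)$. Then $\varphi(w_{i_t})=\varphi^*(w_{i_t})$. Also $\varphi\ne\varphi^*$, because the two sums differ in bit $h$. A nonzero polynomial of degree at most two has at most two roots, which proves (a).

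If $\omega=0$, a source-sink path must leave the correct path. Only internal tree vertices have two outgoing arcs, so it first does so at some depth $h-1$ in a tree of some step $t$. The branch it takes carries the true label $(t,I,\varphi^*,h)$, where $I$ is the line through $w$ in direction $i_t$. ∎

Thus correct guesses place a load of at most two on any label, while the first mistakes of the $q$ points of a line fall on common labels. The loss of flow from the correct paths accumulates additively over the steps.

## 4. The transportation instance.

**Theorem 1.** Let a circuit of type $(\ell,D)$ with value $\omega$ be given, together with $K\ge2$ and $\varepsilon$ such that $K/\varepsilon\ge2^{10}D\ell^2$. In space $O(\ell\log(K/\varepsilon))$ one can construct a feasible $K$-commodity transportation instance of length $(K/\varepsilon)^{O(\ell)}$, with supplies and demands in $\{0,1,2\}$, such that

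$$\omega=1\ \Rightarrow\ \lambda^*\le2,\qquad\qquad\omega=0\ \Rightarrow\ \lambda^*>2(1+\varepsilon).$$

**Proof.** Put $g=1/\varepsilon$ and $\Lambda=Kg$. Let $q$ be the largest power of two not exceeding $(K-1)g$, so that $\Lambda/4<q\le\Lambda$. Since $\log(2^{10}D\ell^2)\le13\ell$ and $\Lambda/\log\Lambda$ is increasing in our range, we have $\Lambda\ge64D\ell\log\Lambda$. Therefore

$$q>16D\ell\kappa=4Lb.\tag{4.1}$$

*Paths as assignments.* Replace $G_w$ by a bipartite graph in the standard way. Each vertex $v$ other than the sink gives a vertex $v^+$ with unit supply. Each vertex $v$ other than the source gives a vertex $v^-$ with unit demand. An arc $uv$ gives an arc $u^+v^-$. Each vertex $v$ other than the source and sink also gives an *idle* arc $v^+v^-$.

At such a vertex, a feasible solution has non-idle inflow and outflow both equal to one minus the idle flow. The solution is therefore a unit source-sink flow in $G_w$, and hence a convex combination of source-sink paths. Conversely, every such path gives a 0–1 solution. At least one exists, since each tree reaches all states of its step.

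*Commodities and shared arcs.* Define the *colour* of $w$ to be $\sum_iw_i\in F$. The points of a line have distinct colours. Fix an injection of $F$ into $\{1,\dots,K-1\}\times\{1,\dots,g\}$, and let $(k(w),j(w))$ be the image of the colour of $w$. The supplies and demands arising from $G_w$ belong to commodity $k(w)$.

For each label $\theta$, create $g$ new vertex-disjoint *shared arcs* $(\theta,1),\dots,(\theta,g)$. Identify the arc arising from the label $\theta$ in $G_w$, together with its endpoints, with $(\theta,j(w))$. Two points that use the same shared arc lie on one line and have the same $j(w)$. They therefore belong to different commodities.

*The filling commodity.* Commodity $K$ has supply two at the tail and demand two at the head of every shared arc. For each label $\theta$ it has two further vertices. One has demand two and receives an arc from each of the $g$ tails of $\theta$. The other has supply two and sends an arc to each of the $g$ heads. The possible flows of commodity $K$ on the arcs $(\theta,j)$ are exactly

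$$2-r_j,\qquad\text{where } r_j\ge0,\quad r_1+\dots+r_g=2.\tag{4.2}$$

*The identifications create no new options.* In a transportation instance, a commodity can use an arc only if it has supply at the tail and demand at the head. Every unshared arc has an endpoint that was not identified with anything. For idle arcs this follows from the vertex-disjointness of the labelled arcs. For unlabelled arcs it holds at the tail. For the arcs added for commodity $K$ it holds at the added vertex.

An unshared arc can thus be used only by its own commodity. Graphs $G_w$ of the same commodity remain vertex-disjoint. A feasible solution therefore consists of an arbitrary unit flow in each $G_w$ and an arbitrary choice (4.2) for each label.

*The case $\omega=1$.* Use the correct paths. By Lemma 2(a), their loads on the arcs $(\theta,j)$ sum to at most two. Choose the $r_j$ in (4.2) to be at least these loads. Every shared arc then carries at most two units, and so does every unshared arc.

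*The case $\omega=0$.* By Lemma 2(b), the first $K-1$ commodities put a total of at least $|W|$ on the arcs of true labels. By (3.1) and (4.1), some true label receives at least $q/(Lb)>4$. Commodity $K$ adds $2g-2$ to the $g$ arcs of this label. One of them carries more than $(2g+2)/g=2(1+\varepsilon)$.

Finally, $Lb<q$, $g<2q$ and $K<4q$. Every vertex and arc has a name of $O(\ell\kappa)$ bits. By Lemma 1, the incidences, supplies and demands can be listed in space $O(\ell\kappa)$. ∎

By padding, we may assume that the length of the instance depends only on $\ell$, $K$ and $\varepsilon$.

## 5. The lower bound on parallel time.

An algorithm with time (1.4) converts every sufficiently deep circuit into a larger but shallower one. We now repeat this conversion. Amplifying a small speed-up by repetition is a familiar device; see Lipton and Williams [21] for an instance concerning circuit evaluation.

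**Theorem 2.** Suppose that, for some $\delta>0$, problem $(\mathcal G)$ has a parallel algorithm with time (1.4). It may be nonuniform, or randomized with error at most $1/3$.

(a) If its size is polynomial, then every Boolean function with a circuit of $n$ gates, inputs included, has a circuit of depth $2^{O((\log\log n)^2)}$. If the algorithm is also uniform and deterministic, then

$$\mathrm P\subseteq\mathrm{DSPACE}\big(2^{O((\log\log n)^2)}\big)\quad\text{and}\quad\mathrm{EXP}\subseteq\mathrm{DSPACE}\big(n^{O(\log n)}\big).$$

(b) If its size is quasi-polynomial, the statements in (a) about depth and about P hold with the bound $O(n^\eta)$, for every $\eta>0$.

It suffices that the algorithm work for one fixed $\varepsilon$ and all $K$, or for one fixed $K\ge2$ and all $\varepsilon$.

**Proof.** We may assume that $\delta<1$ is rational. We first prove (a) for a uniform deterministic algorithm.

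Let $C$ be a circuit of type $(\ell,D)$ with constant inputs. Choose $K$ and $\varepsilon$ for which the algorithm works, with $2^{10}D\ell^2\le K/\varepsilon=O(D\ell^2)$. This is possible in either restricted case. Theorem 1 gives an instance with $\log N=O(\ell\log(D\ell))$. Let $C'$ be the circuit of the algorithm with its inputs fixed to this instance.

Then $C'$ has the same value as $C$. For a constant $c\ge1$, it is of a type $(\ell',D')$ with

$$\ell\le\ell'\le c\,\ell\log(D\ell),\qquad D'\le D^{1-\delta}(\ell')^c.\tag{5.1}$$

It can be generated from $C$ in space $(\ell')^{O(1)}$.

Start with a circuit of $n$ gates, and put $\ell_0=\lceil\log n\rceil$ and $D_0=2^{\ell_0}$. Apply the conversion $J=\lceil\delta^{-1}\ln\ell_0\rceil$ times, obtaining types $(\ell_j,D_j)$. Let

$$A=\log\ell_0+J\log(2c\ell_0)=O\big((\log\log n)^2\big),$$

and take $n$ so large that $(1+c/\delta)A\le\ell_0$. We claim that for $j\le J$,

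$$\log\ell_j\le\log\ell_0+j\log(2c\ell_0),\qquad\log D_j\le(1-\delta)^j\ell_0+cA/\delta.\tag{5.2}$$

This holds for $j=0$. If it holds for some $j<J$, then $\log(D_j\ell_j)\le2\ell_0$. By (5.1), $\ell_{j+1}\le2c\ell_0\ell_j$, which gives the first inequality for $j+1$. In particular $\log\ell_{j+1}\le A$. Hence $\log D_{j+1}\le(1-\delta)\log D_j+cA$, which gives the second.

Since $(1-\delta)^J\ell_0\le1$, both $\ell_J$ and $D_J$ are $2^{O(A)}$.

Evaluate the last circuit by depth-first recursion, in space $O(D_J\ell_J)$. The intermediate circuits are not stored. Whenever one of their bits is needed, we recompute it, using space $J\ell_J^{O(1)}$ over all levels. Thus circuits of $n$ gates can be evaluated in space $2^{O(A)}$. Circuit evaluation is P-complete under logarithmic-space reductions, which proves the inclusion for P. Padding inputs to length $2^{n^{O(1)}}$ gives the inclusion for EXP.

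Now allow a nonuniform or randomized algorithm. Randomness is removed by taking the majority of $O(N)$ copies and fixing their random bits [1]. This preserves (1.4) and polynomial size.

Let $C$ have variable inputs. As a function of these inputs, each bit of the instance in Theorem 1 is computable in space $s=O(\ell\log(D\ell))$. It therefore has a circuit of size $2^{O(s)}$ and depth $O(s^2)$ [5]. Feeding these circuits into the algorithm gives a circuit $C'$ for the same function as $C$. It satisfies (5.1) with a larger $c$, and (5.2) gives the claimed depth.

For (b), the upper bound on $\ell'$ in (5.1) becomes $\ell'\le\ell^c$. After any fixed number $j$ of conversions,

$$\ell_j=\log^{O(1)}n,\qquad D_j\le n^{(1-\delta)^j}\log^{O(1)}n.$$

Choose $j$ with $(1-\delta)^j<\eta$ and conclude as before. ∎

## 6. Commodities with one source and one sink.

In Section 4, the supplies and demands kept each commodity within its own graphs. With a single source and sink, we instead use displacement vectors in convex position. This device appears in Hesse [16], and related constructions are used for directed routing in [7]. It increases the number of commodities polynomially.

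**Theorem 3.** Consider (1.1) on acyclic networks in which each commodity has one source and one sink. Suppose that, for some $\delta>0$, a parallel algorithm distinguishes $\lambda^*\le2$ from $\lambda^*>4$ in time $K^{1/8-\delta}\log^{O(1)}N$. Then (a) and (b) of Theorem 2 hold for this algorithm.

**Proof.** Given a circuit of type $(\ell,D)$, choose $q=O(D\ell^2)$ satisfying (4.1). Number the colours $1,\dots,q$.

Give the label $(t,I,\varphi,h)$ a *time* in $\{1,\dots,H\}$, where $H=Lbq^4$. This time is the lexicographic rank of $(t,h,\varphi-\varphi(0))$. Labels on one branch have the same $t$, $h$ and $\varphi(w_{i_t})$, so their times are distinct. Arrange them in increasing order. Label times then increase strictly along every path of $G_w$.

Let $\tau(v)$ be the time of the label if $v$ is an endpoint of a labelled arc. Put $\tau(v)=H$ at the sink and $\tau(v)=0$ at all other vertices.

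Take the union of the graphs $G_w$, identifying arcs with equal labels together with their endpoints. Put $Q=Hq^2+1$. Our network has a vertex $(v,z)$ for each vertex $v$ of this union and each $z\in\mathbb Z_Q^2$. A labelled arc $uv$ gives the arcs $(u,z)\to(v,z)$. An unlabelled arc $uv$ of a graph of colour $k$ gives the arcs

$$(u,z)\to\big(v,\ z+(\tau(v)-\tau(u))(k,k^2)\big).$$

The network is acyclic, since each $G_w$ is acyclic and label times increase along paths.

There is one commodity for each colour $k$ and each $a\in\mathbb Z_Q$, with demand $|W|Q/q$. For every $w$ of colour $k$, the source of this commodity has an arc to each copy of the source of $G_w$ with $z_2-2kz_1=a$. Its sink has an arc from each copy of the sink of $G_w$ with $z_2-2kz_1=a-Hk^2$.

Consider a path of this commodity. Its labelled arcs cut it into segments, each lying over a single $G_w$. Let segment $i$ have colour $k_i$, and let $d_i$ be the increase of $\tau$ along it. The $d_i$ are nonnegative and sum to $H$. They are positive for segments between two labelled arcs, and the first and last segments have colour $k$.

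Along the path, $z_2-2kz_1$ changes by

$$\sum_id_i(k_i-k)^2-Hk^2.$$

The sum is therefore divisible by $Q$. It lies in $[0,Q)$, so it is zero, and every segment has colour $k$. Distinct graphs of one colour share no label. Hence the path projects to a source-sink path of a single $G_w$. Conversely, the lifts of such paths join matching terminals, so the instance is feasible.

If $\omega=1$, route one unit along each of the $Q^2$ lifts of each correct path. This meets all demands, and Lemma 2(a) gives $\lambda^*\le2$.

If $\omega=0$, the total demand $|W|Q^2$ must cross the $Lb|W|Q^2/q$ arcs lying over true labels, by Lemma 2(b). Thus $\lambda^*\ge q/(Lb)>4$.

The number of commodities is $K=qQ\le q^8$. The instance has length $q^{O(\ell)}$ and can be generated in space $O(\ell\log q)$. We may assume $\delta<1/8$, and then $K^{1/8-\delta}\le q^{1-8\delta}$. The proof of Theorem 2 now applies with $8\delta$ in place of $\delta$. ∎

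## 7. A matching approximation scheme.

We keep the restricted blocks and exponential prices of [13], and add a quadratic term to the block problems. For the moment, let the $B^k$ be arbitrary nonempty convex compact subsets of $[0,1]^M$, with $\lambda^*\le1$. Define

$$y_m(x)=\sum_kx^k_m,\qquad z_m(x)=\sum_k(x_m^k)^2,\qquad\Phi(v)=\ln\sum_me^{v_m}.$$

Note that $0\le z_m\le y_m\le K$. We write $y_t=y(x_t)$ and $z_t=z(x_t)$. Let $\sigma\in(0,1]$ be an absolute tolerance.

**Algorithm $\mathcal Q(\sigma)$:**

*Step 0. (Initialization.)* Put $\nu=1/(100K)$, $T=\lceil(100K\ln M+2K+3)/\sigma\rceil$ and $x_0=0$. Perform Steps 1 and 2 for $t=1,\dots,T$.

*Step 1. (Coordination.)* Put $v_t=\nu\big(\sum_{s=1}^{t-1}y_s+y_{t-1}-z_{t-1}\big)$ and $p_t=\nabla\Phi(v_t)$.

*Step 2. (Block optimization.)* Find $x_t\in B^1\times\dots\times B^K$ that minimizes

$$F_t(x)=(p_1+\dots+p_t)^{\top}y(x)+p_t^{\top}z(x)$$

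to within $\sigma$. This separates into $K$ block problems, each solved to within $\sigma/K$.

*Step 3. (Output.)* Return $\bar x=(x_1+\dots+x_T)/T$. ∎

**Lemma 3.** The output satisfies $\lambda(\bar x)\le\lambda^*+3\sigma$.

**Proof.** For the analysis, run one more iteration and put $p_0=p_1$. Let

$$d_{t,m}^2=\sum_k(x^k_{t,m}-x^k_{t-1,m})^2,\qquad\Delta_t=\sum_mp_{t-1,m}d_{t,m}^2,\qquad u_t=y_t+z_t-z_{t+1}.$$

At the midpoint of $x_t$ and $x_{t+1}$, the value of $F_t$ is the average of its endpoint values minus $\Delta_{t+1}/4$. This value is at least $F_t(x_t)-\sigma$. Hence

$$F_t(x_{t+1})\ge F_t(x_t)+\Delta_{t+1}/2-2\sigma.$$

With $E_t=(p_1+\dots+p_t)^{\top}y_{t+1}$ and $E_0=0$, this inequality reads

$$E_t-E_{t-1}\ge p_t^{\top}u_t+\Delta_{t+1}/2-2\sigma.$$

Comparison with an optimal point gives $E_T\le F_{T+1}(x_{T+1})\le(T+2)\lambda^*+\sigma$. Therefore

$$\sum_{t=1}^T\big(p_t^{\top}u_t+\Delta_{t+1}/2\big)\le(T+2)\lambda^*+(2T+1)\sigma.\tag{7.1}$$

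Next put $a_t=\nu(y_1+\dots+y_t-z_{t+1})$, so that $a_t-a_{t-1}=\nu u_t$. Let

$$r_t=a_t-v_t=\nu(y_t-y_{t-1}+z_{t-1}-z_{t+1}).$$

Its entries have absolute value at most one. From $e^r\le1+r+r^2$ for $|r|\le1$, we get

$$\Phi(a_t)-\Phi(v_t)\le p_t^{\top}r_t+\sum_mp_{t,m}r_{t,m}^2.$$

Convexity gives $\Phi(v_t)-\Phi(a_{t-1})\le p_t^{\top}(v_t-a_{t-1})$. Adding the two,

$$\Phi(a_t)-\Phi(a_{t-1})\le\nu\,p_t^{\top}u_t+\sum_mp_{t,m}r_{t,m}^2.\tag{7.2}$$

By the Cauchy–Schwarz inequality, $|r_{t,m}|\le\nu\sqrt K(3d_{t,m}+2d_{t+1,m})$. Consecutive vectors $v_t$ differ by at most $3\nu K=0.03$ in each entry, so $p_t\le2p_{t-1}$. The last sum in (7.2) is thus at most $\nu(36\Delta_t+8\Delta_{t+1})/100$.

Summing (7.2), and using $\Delta_1\le K$ and (7.1), we obtain

$$\Phi(a_T)-\Phi(a_0)\le\nu\big(K+(T+2)\lambda^*+(2T+1)\sigma\big).$$

Finally, $\Phi(a_0)\le\ln M$ and $\Phi(a_T)\ge\nu(T\lambda(\bar x)-K)$. The choice of $T$ proves the Lemma. ∎

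We use one known fact. Minimum-cost flow with polynomially bounded integer data reduces to bipartite perfect matching with polynomially bounded weights. It can therefore be solved in polylogarithmic time by a randomized algorithm of polynomial size [19, 24], and by a deterministic algorithm of quasi-polynomial size [10].

**Theorem 4.** An $\varepsilon$-approximate solution of (1.1), with unary data, can be computed in time $(K/\varepsilon)\log^{O(1)}N$. The algorithm is uniform, and is either randomized of polynomial size or deterministic of quasi-polynomial size.

**Proof.** Unless all supplies vanish, $1/N\le\lambda^*\le N$. Try all powers of two $\mu\in[1/N,2N]$ in parallel. For each, restrict the blocks by $x^k_m\le\mu$ and divide all flows by $\mu$. Discard $\mu$ if a block becomes empty; otherwise run $\mathcal Q(\varepsilon/6)$. Return the best flow after undoing the scaling.

For the value with $\lambda^*\le\mu<2\lambda^*$, the restriction preserves the optimum, and the scaled optimum lies in $(1/2,1]$. Lemma 3 then gives relative error at most $\varepsilon$.

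A block problem is a single-commodity flow problem with separable convex quadratic costs. Its coefficients are at most $T$, and its absolute tolerance is $\varepsilon/(6K)$. Interpolate each cost linearly on a dyadic grid of spacing $N^{-O(1)}$, and round the slopes to the same grid. For a sufficiently fine grid the total error is within the tolerance. After scaling, this is a minimum-cost flow problem with parallel arcs and polynomially bounded integer data.

The vectors $v_t$ are kept exactly, and the prices are needed only to the accuracy of the slopes. Each of the $T=O(K\varepsilon^{-1}\ln M)$ iterations therefore takes polylogarithmic time. In the randomized case, parallel repetition makes the total failure probability at most $1/3$. ∎

## 8. Remarks.

**8.1. Consequences for decomposition.** Theorem 2 applies to every method whose iterations can be carried out in polylogarithmic time and polynomial size on transportation instances. Such a method may use nonlinear block problems, separate prices for each block, or linear algebra on the whole constraint matrix. Barring the collapses in that Theorem, its iteration count cannot be bounded by $K^\alpha\varepsilon^{-\beta}\log^{O(1)}N$ with $\alpha<1$ or $\beta<1$. Algorithm $\mathcal Q$ attains $\alpha=\beta=1$.

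**8.2. Limits of the results.** Some complexity assumption is necessary, because (1.1) is a linear program and would be in NC if $\mathrm P=\mathrm{NC}$. Our instances are superpolynomially large in $K/\varepsilon$. They do not exclude a running time of the form $(K/\varepsilon)^{1-\delta}N^{o(1)}$.

Theorem 1 uses the requirement that supplies and demands be met exactly, as the block constraints are in [13]. If they too may be violated by a fixed relative amount, a transportation instance becomes a mixed packing and covering program, to which [26] applies. Theorem 3 does not depend on this distinction, since a flow between one source and one sink can be rescaled. For such commodities at fixed accuracy, our results place the optimal exponent of $K$ conditionally between $1/8$ and $1$. We leave its value open.
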